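\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\est}{\hat{\theta}^n}
\newcommand{\fn}{\hat{f}_n}

\title{A short proof of strong consistency of the pseudo-likelihood estimator for univariate Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-likelihood of a univariate Gaussian mixture is its likelihood evaluated at the weights that bring the mixture closest, in $L_2$, to a nonparametric density estimate. Lember, Kangro and Kuljus showed that maximizing it over the means and variances gives a strongly consistent estimator. Their proof goes through uniform convergence of the criterion, which requires a description of how the $L_2$ projection behaves when components degenerate. We give a short, self-contained proof of their theorem that needs neither. It uses two elementary bounds for the projected density and Fatou's lemma. Under the same assumptions on the density estimate, the proof also covers stationary ergodic observations.
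\end{abstract}

\section{Introduction}

\subsection{Pseudo-likelihood estimator}

This article concerns the estimation of a mixture of $k$ univariate Gaussian densities from observations $Y_1,\ldots,Y_n$. Write $g(\theta_i,\cdot)$ for the Gaussian density with parameter $\theta_i=(\mu_i,\sigma_i)$, where $\mu_i$ is the mean and $\sigma_i$ the standard deviation. For $\theta=(\theta_1,\ldots,\theta_k)$ and a vector $w$ in the simplex $S_k:=\{w\in[0,1]^k:\sum_i w_i=1\}$, put $wg(\theta,\cdot):=\sum_i w_ig(\theta_i,\cdot)$. The {\it pseudo-likelihood approach} of \cite{KKL} starts from a density estimate $\fn\in L_2$, for example a kernel estimate, and assigns to each $\theta$ the weights
\begin{equation}\label{weights}
v^n(\theta)\in\arg\min_{w\in S_k}\|\fn-wg(\theta,\cdot)\|,
\end{equation}
where $\|\cdot\|$ is the $L_2$ norm. The means and variances are then estimated by maximizing the {\it log-pseudo-likelihood}
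\[
\ell_n(\theta):=\frac1n\sum_{t=1}^n\ln\big(v^n(\theta)g(\theta,Y_t)\big).
\]
Lember, Kangro and Kuljus \cite[Theorem 2.1]{LKK} proved that this estimator is strongly consistent. Theirs is the only earlier proof that we know of. Our purpose is to give a simpler one, with no additional assumptions and without using any result of \cite{KKL} or \cite{LKK}.

Section \ref{sec:setting} fixes the notation, states the result (Theorem \ref{thm}) and compares the two proofs. The proof itself is in Sections \ref{sec:bounds} and \ref{sec:limit}.

\subsection{Earlier work on consistency}

The ordinary likelihood of a Gaussian mixture with $k\geq2$ is unbounded, because one component can shrink onto an observation. Consistent estimators have been obtained by bounding the ratios of the variances \cite{hathaway}, by imposing a lower bound on the variances that decreases with $n$ \cite{TT}, and by adding a penalty \cite{CTZ}; see \cite{chen} for a survey. This literature builds on the method of Wald \cite{wald} and of Kiefer and Wolfowitz \cite{KW}: compactify the parameter space, admit limits of total mass less than one, and bound the likelihood from above only. Our proof is a sequential version of that method. In the pseudo-likelihood approach the variances are unrestricted, and the role of a constraint is played by a bound on $v^n_i(\theta)/\sigma_i$ that was discovered in \cite{KKL}.

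\subsection{Dependent observations}\label{sec:dep}

In \cite[Section 1.3]{LKK}, consistency is conjectured to persist in the model
\[
Y_t=\mu^*_{X_t}+\sigma^*_{X_t}\xi_t,
\]
where $(X_t)$ is a stationary ergodic process on $\{1,\ldots,k\}$ and $(\xi_t)$ is an i.i.d.~standard normal sequence independent of $(X_t)$. An ergodic process and an independent i.i.d.~sequence are jointly ergodic. Hence $(Y_t)$ is stationary and ergodic, and its marginal law is a Gaussian mixture with weights $P(X_1=i)$. Theorem \ref{thm} covers such sequences, so the conjecture holds whenever $\fn$ satisfies the two assumptions made in the i.i.d.~case. Whether a particular kernel estimator satisfies them under dependence is a separate question, which we do not study.

\section{Consistency of the pseudo-likelihood estimator}\label{sec:setting}

\subsection{Setting}

The parameter $\theta$ ranges over $\Theta_o:=(\mathbb{R}\times(0,\infty))^k$. As in \cite{LKK}, the true density is $f=w^*g(\theta^*,\cdot)$, where $\theta^*_1,\ldots,\theta^*_k$ are distinct and all $w^*_i$ are positive. A minimizer in (\ref{weights}) exists because $S_k$ is compact, and any choice of it is allowed. The choice does not affect $\ell_n$, since $v^n(\theta)g(\theta,\cdot)$ is the projection of $\fn$ onto a compact convex subset of $L_2$.

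A Gaussian density $g$ with parameter $(\mu,\sigma)$ has $\|g\|^2=1/(2\sqrt{\pi}\sigma)$. From this and from $e^{-x}\leq\min\{1,1/x\}$ for $x>0$, we have
\begin{equation}\label{gauss}
g(y)=\sqrt2\,\|g\|^2\exp\Big[-\frac{(y-\mu)^2}{2\sigma^2}\Big]
\leq\min\Big\{\frac1\sigma,\ \frac{\sigma}{(y-\mu)^2}\Big\}.
\end{equation}
The inner product $\langle g(\theta_1,\cdot),g(\theta_2,\cdot)\rangle$ equals the $N(0,\sigma_1^2+\sigma_2^2)$ density at $\mu_1-\mu_2$. It is continuous in $(\theta_1,\theta_2)$, so a Gaussian density depends continuously in $L_2$ on its parameter. We also need the classical identifiability of Gaussian mixtures \cite{teicher}, whose proof we recall.

\begin{lemma}\label{lem:indep}
Gaussian densities with distinct parameters are linearly independent.
\end{lemma}
\begin{proof}
In a finite linear combination with nonzero coefficients, take the densities with the largest variance, and among them the one with the largest mean. The ratio of any other density to this one tends to $0$ as $y\to+\infty$. So the combination is nonzero for all large $y$.
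\end{proof}

\subsection{Consistency theorem}

Let $\epsilon_n\searrow0$. A {\it maximum pseudo-likelihood estimator} is any $\est\in\Theta_o$ that satisfies, for all large $n$,
\begin{equation}\label{mple}
\ell_n(\est)\geq\sup_{\theta\in\Theta_o}\ell_n(\theta)-\epsilon_n.
\end{equation}
We denote its components, its weights and the fitted density by
\[
\est_i=(\mu_{i,n},\sigma_{i,n}),\qquad w^n:=v^n(\est),\qquad p_n:=w^ng(\est,\cdot).
\]
The labels of the components carry no information, so we measure the error by
\[
\Delta_n:=\min_{\pi}\sum_{j=1}^k\Big(|\est_{\pi(j)}-\theta^*_j|+|w^n_{\pi(j)}-w^*_j|\Big),
\]
where $\pi$ runs over the permutations of $\{1,\ldots,k\}$ and $|\cdot|$ is the Euclidean norm. Thus $\Delta_n\to0$ says that, after relabelling, $\est\to\theta^*$ and $v^n(\est)\to w^*$ coordinatewise. In particular, it gives $\est\to\theta^*$ in the Hausdorff distance used in \cite{LKK}.

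\begin{theorem}\label{thm}
Let $Y_1,Y_2,\ldots$ be i.i.d., or more generally stationary and ergodic, with marginal density $f$. Suppose that $\|\fn-f\|\to0$ almost surely and that, for some $C<\infty$, almost surely $\|\fn\|_\infty\leq C$ for all large $n$. Then, almost surely, $\Delta_n\to0$ and $\|p_n-f\|\to0$. That is, up to the labelling of the components,
\[
\est\stackrel{a.s.}{\to}\theta^*,\qquad v^n(\est)\stackrel{a.s.}{\to}w^*,\qquad
v^n(\est)g(\est,\cdot)\stackrel{a.s.}{\to}f\ \text{ in }L_2.
\]
\end{theorem}

The i.i.d.~case is Theorem 2.1 of \cite{LKK}.

\subsection{About the proof}

The proof in \cite{LKK} first confines one component of $\est$ to an explicit compact set and establishes a law of large numbers for varying integrands. It then determines the limit of the projection (\ref{weights}) along degenerating parameter sequences. This involves four classes of components, a limiting Gram matrix and an auxiliary quadratic minimization problem. Finally, the population criterion is extended to the boundary, and uniform convergence of $\ell_n$ is deduced.

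\paragraph{The limiting weights need not be identified.}
The simplification comes from dropping the analysis of the projection at the boundary. We only need to know that the projected density is nearly as large as $f$ at $\theta=\theta^*$, and that it stays bounded unless all variances tend to zero. Along a subsequence, the weights $w^n$ have {\it some} limit. Whatever that limit is, $p_n$ converges off a finite set to a combination $q$ of Gaussian densities with $\int q\leq1$. Fatou's lemma gives $\int f\ln q\geq\int f\ln f$, which forces $q=f$. There is no population criterion and no uniform convergence in this argument, and all degenerating components are treated alike.

\paragraph{What is borrowed.}
Inequality (\ref{height}) below is a variant of the weight bound of \cite{KKL}, as quoted in \cite[Lemma 3.1]{LKK}; we include its short proof. Fatou's lemma is applied under a Skorohod coupling of the empirical measures in \cite[Lemma 4.1]{LKK}. We use one side of that device, with the standard explicit coupling by quantiles. Step a) of the final proof adapts an argument for mixtures with a common variance. See \cite[Lemma 3.1]{chen} for the result in that model, and \cite[Theorem 2 and Proposition 2]{TOG} for the use of the squared distance to the nearest mean.

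\section{Two bounds for the projected density}\label{sec:bounds}

The first bound is from below and concerns only the true parameter.

\begin{lemma}\label{lem:lower}
If $\|\fn-f\|\to0$, then $v^n(\theta^*)g(\theta^*,\cdot)\geq c_nf$ for some numbers $c_n\to1$.
\end{lemma}
\begin{proof}
The vector $w^*$ competes in (\ref{weights}), so the triangle inequality gives
\[
\|v^n(\theta^*)g(\theta^*,\cdot)-f\|\leq2\|\fn-f\|\to0.
\]
By Lemma \ref{lem:indep}, $x\mapsto\|\sum_ix_ig(\theta^*_i,\cdot)\|$ is a norm on $\mathbb{R}^k$, and hence $v^n(\theta^*)\to w^*$. Take $c_n:=\min_iv^n_i(\theta^*)/w^*_i$.
\end{proof}

The second bound is from above and holds for every parameter. For $s>0$, put
\[
M(s):=\sqrt2\,k\,(2C+1/s).
\]

\begin{lemma}\label{lem:upper}
Let $\|\fn\|_\infty\leq C$, $\theta\in\Theta_o$ and $s:=\max_i\sigma_i$. Then, for every $y\in\mathbb{R}$,
\begin{equation}\label{envelope}
\ln\big(v^n(\theta)g(\theta,y)\big)\leq\ln M(s)-\frac{\min_i(y-\mu_i)^2}{2s^2}.
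\end{equation}
\end{lemma}
\begin{proof}
Write $v=v^n(\theta)$, $g_i=g(\theta_i,\cdot)$ and $p=\sum_iv_ig_i$, and choose $j$ with $\sigma_j=s$. Suppose $v_i>0$. For $0\leq\lambda\leq v_i$, the function $p+\lambda(g_j-g_i)$ is again a mixture of $g_1,\ldots,g_k$, so it is no closer to $\fn$ than $p$ is. Differentiating the squared distance at $\lambda=0$ gives $\langle p-\fn,g_j-g_i\rangle\geq0$. Since $p\geq v_ig_i$, $g_j\leq1/s$, and $p,g_i,g_j$ are probability densities,
\begin{equation}\label{height}
v_i\|g_i\|^2\leq\langle p,g_i\rangle\leq\langle p,g_j\rangle+\langle\fn,g_i-g_j\rangle\leq\frac1s+2C.
\end{equation}
By the identity in (\ref{gauss}) and $\sigma_i\leq s$,
\[
v_ig_i(y)\leq\sqrt2\,(2C+1/s)\exp\Big[-\frac{(y-\mu_i)^2}{2s^2}\Big].
\]
This also holds when $v_i=0$. Summing over $i$ and taking logarithms gives (\ref{envelope}).
\end{proof}

Although we do not need it below, (\ref{envelope}) also recovers the boundedness of $\ell_n$ proved in \cite{KKL}. If $k+1$ observations are at mutual distances at least $\gamma>0$, then one of them is at distance at least $\gamma/2$ from all $k$ means. Hence $\ell_n(\theta)\leq\ln M(s)-\gamma^2/(8ns^2)$, which is bounded above in $s$.

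\section{Proof that every limit point is the true parameter}\label{sec:limit}

\paragraph{Fixing the sample.}
Let $F$ be the distribution function of $f$ and $F_n$ the empirical distribution function. The number $\ell^*:=\int f\ln f$ is finite, because $\ln f$ lies between the quadratic $\ln(w_1^*g(\theta_1^*,\cdot))$ and a constant. By the strong law of large numbers (Birkhoff's theorem in the ergodic case), almost surely
\begin{equation}\label{lln}
\frac1n\sum_{t=1}^n\ln f(Y_t)\to\ell^*,\qquad F_n(y)\to F(y)\ \text{ for all rational }y.
\end{equation}
Fix an outcome for which (\ref{lln}) and both assumptions on $\fn$ hold, and consider only large $n$. The rest of the argument is deterministic.

For $u\in(0,1)$, let $z(u):=F^{-1}(u)$, and let $z_n(u)$ be the $\lceil nu\rceil$-th smallest of $Y_1,\ldots,Y_n$. Then $z_n(u)\to z(u)$. Indeed, for rational $a<z(u)<b$ we eventually have $F_n(a)<u<F_n(b)$, and so $a<z_n(u)\leq b$. Moreover, for every measurable $h$ bounded above or below,
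\[
\frac1n\sum_{t=1}^nh(Y_t)=\int_0^1h(z_n(u))\,du,\qquad\int fh=\int_0^1h(z(u))\,du.
\]

\paragraph{The proof of Theorem \ref{thm}.}
By (\ref{mple}), Lemma \ref{lem:lower} and (\ref{lln}),
\begin{equation}\label{low}
\ell_n(\est)\geq\ell_n(\theta^*)-\epsilon_n\geq\frac1n\sum_{t=1}^n\ln f(Y_t)+\ln c_n-\epsilon_n\to\ell^*.
\end{equation}
Every subsequence has a further subsequence along which, for all $i$,
\[
w^n\to w\in S_k,\qquad\mu_{i,n}\to\mu_i\in[-\infty,\infty],\qquad\sigma_{i,n}\to\sigma_i\in[0,\infty].
\]
It suffices to prove $\Delta_n\to0$ along such a subsequence, and all limits in a)--c) are taken along it. Note that $z(u)\notin\{\mu_1,\ldots,\mu_k\}$ for all but at most $k$ values of $u$.

\medskip
a) {\it The densities $p_n$ are uniformly bounded.} Put $s_n:=\max_i\sigma_{i,n}$. Averaging (\ref{envelope}) over the sample gives
\[
\ell_n(\est)\leq\ln M(s_n)-\frac{1}{2s_n^2}\int_0^1\min_i\big(z_n(u)-\mu_{i,n}\big)^2du.
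\]
By Fatou's lemma, the lower limit of the integral is at least $\int_0^1\min_i(z(u)-\mu_i)^2du\in(0,\infty]$. If $s_n\to0$, the right-hand side therefore tends to $-\infty$, contrary to (\ref{low}). So $\lim s_n\in(0,\infty]$, and (\ref{envelope}) gives $\ln p_n\leq\ln M(s_n)\leq B$ for some finite $B$.

\medskip
b) {\it Their limit is $f$.} Let $I$ be the set of those $i$ for which $\theta_i:=(\mu_i,\sigma_i)$ belongs to $\mathbb{R}\times(0,\infty)$, and put
\[
q:=\sum_{i\in I}w_ig(\theta_i,\cdot),
\]
an empty sum being $0$. Let $z(u)\notin\{\mu_1,\ldots,\mu_k\}$. For $i\in I$, we have $g(\est_i,z_n(u))\to g(\theta_i,z(u))$ by continuity. For $i\notin I$, we have $g(\est_i,z_n(u))\to0$ by (\ref{gauss}): use the first bound in the minimum if $\sigma_i=\infty$, and the second otherwise. Thus $p_n(z_n(u))\to q(z(u))$ for almost every $u$. By (\ref{low}) and Fatou's lemma for the nonnegative functions $B-\ln p_n(z_n(u))$,
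\[
\ell^*\leq\limsup\ell_n(\est)=\limsup\int_0^1\ln p_n(z_n(u))\,du\leq\int_0^1\ln q(z(u))\,du=\int f\ln q,
\]
where $\ln0=-\infty$. In particular, $q$ is not identically zero, so it is positive everywhere. Since $\int q\leq1$,
\[
\int f\Big(\frac qf-1-\ln\frac qf\Big)=\Big(\int q-1\Big)+\Big(\ell^*-\int f\ln q\Big)\leq0.
\]
But $x-1-\ln x>0$ for all positive $x\neq1$, and $q/f$ is continuous. Hence $q=f$.

\medskip
c) {\it The parameters and weights converge.} By Lemma \ref{lem:indep}, we may compare coefficients in $q=f$:
\[
\sum_{i\in I:\ \theta_i=\theta^*_j}w_i=w^*_j>0,\qquad j=1,\ldots,k.
\]
The index sets of these $k$ sums are nonempty disjoint subsets of $\{1,\ldots,k\}$, so the $j$-th of them consists of a single index $\pi(j)$. Then $\pi$ is a permutation with $\theta_{\pi(j)}=\theta^*_j$ and $w_{\pi(j)}=w^*_j$, and $\Delta_n\to0$ along the subsequence.

\medskip
It follows that $\Delta_n\to0$ along the whole sequence. Since a Gaussian density depends continuously in $L_2$ on its parameter, also $\|p_n-f\|\to0$.\ \rule{0.5em}{0.5em}

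\begin{thebibliography}{99}

\bibitem{chen} Chen, J. (2017). Consistency of the MLE under mixture models. {\it Statistical Science} 32, 47--63. arXiv:1607.01251.

\bibitem{CTZ} Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. {\it Statistica Sinica} 18, 443--465.

\bibitem{hathaway} Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. {\it Annals of Statistics} 13, 795--800.

\bibitem{KKL} Kangro, R., Kuljus, K. and Lember, J. (2025). Pseudo-likelihood approach for parameter estimation in univariate normal mixture models. {\it Statistical Papers}. (Its results are cited here as reported in \cite{LKK}.)

\bibitem{KW} Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Annals of Mathematical Statistics} 27, 887--906.

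\bibitem{LKK} Lember, J., Kangro, R. and Kuljus, K. (2025). Strong consistency of pseudo-likelihood parameter estimator for univariate Gaussian mixture models. arXiv:2510.14482.

\bibitem{TT} Tanaka, K. and Takemura, A. (2006). Strong consistency of MLE for finite mixtures of location-scale distributions when the scale parameters are exponentially small (full version). arXiv:math/0605148.

\bibitem{teicher} Teicher, H. (1963). Identifiability of finite mixtures. {\it Annals of Mathematical Statistics} 34, 1265--1269.

\bibitem{TOG} Teixeira, P. B. C., de Oliveira, \^{A}. T. and de Gusm\~{a}o, F. R. S. (2026). Label symmetry, canonical parametrization and the homoscedastic restriction in two-component Gaussian mixtures. arXiv:2612.11344.

\bibitem{wald} Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics} 20, 595--601.

\end{thebibliography}

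\end{document}
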